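# A SHORT EXISTENCE PROOF FOR STATIONARY OPTIMAL POLICIES IN A DISCOUNTED STOCHASTIC ACTIVITY ANALYSIS MODEL

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Majumdar and Radner that, under their continuity, boundedness, and resource assumptions, the discounted stochastic activity analysis model has a stationary optimal policy whose return is upper semi-continuous and satisfies the optimality equation. The policy and its return are read off together from one compact set, with no fixed point theorem, value iteration, or separate verification theorem. Under their further "neoclassical" assumptions, we also show that (i) an invariant distribution exists, possibly with zero capital, and (ii) the optimal policy is unique and continuous if output functions are concave, a hypothesis that their statement omits and that cannot simply be dropped.

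## 1. INTRODUCTION

THE EXISTENCE of a stationary optimal policy is the foundation of the study by Majumdar and Radner [11] of capital accumulation under stationary random shocks. Their Theorem 2.1 establishes it without any convexity assumption. The proof follows Blackwell [3], Maitra [10], and Furukawa [6], and has five parts:

1. The bounded upper semi-continuous functions form a complete metric space.
2. The Bellman operator preserves this space.
3. The operator is a contraction, and so has a fixed point.
4. A selection theorem provides a measurable maximizer.
5. A verification theorem compares the resulting policy with all others.

Later treatments keep this order of argument. The simplest one known to us is that of Light [9; 8, Theorem 2.2]. It shortens the last part, but retains completeness and the contraction theorem, and takes the maximum and selection theorems from elsewhere. Other treatments replace the contraction by a monotone limit of iterates.¹ In each case one constructs a solution of the optimality equation and then extracts a policy from it.

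The proof given here starts with the policy. For every program and initial state, record the state, the return, and the first action. Take the closure of the set of these triples, and over each state choose its lexicographically largest point. This gives a function $V$, which bounds every return by construction, and a decision rule $f$. Every recorded triple satisfies a one-period inequality that survives passage to the closure, and this inequality implies that $f$ earns $V$.

Parts 1, 3, and 5 thus disappear. What remains of parts 2 and 4 is two elementary lemmas, each proved here in a few lines. The result is Theorem 2.1 of [11] under its original assumptions A.1–A.6.

The ingredients have precedents. The function $V$ is the upper semi-continuous envelope of the value function, and such envelopes are used to avoid measurability problems in the theory of viscosity solutions; see Bouchard and Touzi [4]. Passing a one-period condition to the closure of a set of attainable payoffs recalls the self-generation argument of Abreu, Pearce, and Stacchetti [1]. Lexicographic selection is a classical device.² Our contribution is to combine these ideas so that one construction yields both the value and the policy. We have not found this proof in the literature.

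Section 2 describes the model and states the existence theorem, which is proved in the Appendix. Section 3 treats the other two theorems of [11], which add assumptions A.7–A.9. The continuity theorem is false as printed (Example 3.1). We prove it after adding concavity of the output functions, which the authors evidently intended (Theorem 3.1). The theorem on invariant distributions holds as printed and needs no continuity of the policy (Theorem 3.2).

¹ See Schäl [13] and Feinberg, Kasyanov, and Zadoianchuk [5], who also allow unbounded costs. Peng, Stachurski, and Yang [12] give a recent abstract version, in which the existence of maximizing policies is a hypothesis.

² For a recent instance, see Slutsky, Sodin, and Wennman [14, Claim A.2].

## 2. THE MODEL AND THE EXISTENCE THEOREM

### 2.1. *Notation*

Vector inequalities are coordinatewise, and $\|x\|=\sum_i|x_i|$. We abbreviate upper and lower semi-continuous to u.s.c. and l.s.c. Assumptions A.1–A.9 and the theorems are numbered as in [11].

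### 2.2. *The Environment*

Shocks take values in a nonempty compact metric space $W$. A *history* is a sequence $h=(\ldots,\omega_{t-1},\omega_t)$ of shocks up to the current date. Histories ending at different dates are identified by the shift, and form a compact metric space $H$ in the product topology. Given $h$, the next history $h'$ has distribution $\lambda(\cdot\mid h)$, which depends neither on the date nor on economic decisions.

### 2.3. *Technology, Preferences, and Programs*

There are $m$ producible commodities and $J$ activities. At intensity $z_j\ge0$, activity $j$ requires $l_j(h,z_j)$ units of labor and $R_{ij}(h,z_j)$ units of commodity $i$. It delivers $P_{ij}(h',z_j)$ units of commodity $i$ one period later. The labor supply is $M(h)$, consumption $c$ yields utility $u(c)$, and the discount factor satisfies $0<\delta<1$.

ASSUMPTION A.1: Each $l_j:H\times R_+\to R_+$ is continuous. In $z_j$ it is strictly increasing and unbounded, and it vanishes at $0$.

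ASSUMPTION A.2: $M$ is continuous and strictly positive.

ASSUMPTION A.3: Each $R_{ij}:H\times R_+\to R_+$ is continuous, nondecreasing in $z_j$, and zero at $z_j=0$.

ASSUMPTION A.4: Each $P_{ij}:H\times R_+\to R_+$ is continuous and zero at $z_j=0$.

ASSUMPTION A.5: The map $h\mapsto\lambda(\cdot\mid h)$ is weakly continuous.

ASSUMPTION A.6: The function $u:R^m_+\to R$ is continuous and bounded.

Let $l(h,z)$ be the total labor requirement, and let $R(h,z)$ and $P(h',z)$ be the vectors of total inputs and outputs, all summed over activities.

For each $j$, the open sets $\{h:l_j(h,n)>M(h)\}$ increase with $n$ and cover $H$, so one of them equals $H$. Hence there is a $\beta$ such that $l(h,z)\le M(h)$ implies that $z$ lies in $A=\{z\in R^J_+:\|z\|\le\beta\}$. Let $\gamma'$ bound $\|P\|$ on $H\times A$, and put $K=\{k\in R^m_+:\|k\|\le\gamma'\}$.

The *state* $s=(h,k)$ lies in the compact space $S=H\times K$. The feasible actions are

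$$\phi(s)=\{z\in A:\ l(h,z)\le M(h),\ R(h,z)\le k\}.\tag{2.1}$$

The graph $\Gamma$ of $\phi$ is closed and contains $S\times\{0\}$. The current utility $r(s,z)=u(k-R(h,z))$ is bounded and continuous on $\Gamma$. The next state is $(h',P(h',z))$, and we denote its distribution by $q(\cdot\mid s,z)$.

LEMMA 2.1: *Under A.1 through A.5, if $w$ is bounded and u.s.c. (l.s.c.) on $S$, then $\int w\,dq(\cdot\mid s,z)$ is u.s.c. (l.s.c.) in $(s,z)$.*

PROOF: By a change of sign it suffices to treat u.s.c. $w$. Then $g(h',z)=w(h',P(h',z))$ is bounded and u.s.c. Give $H\times A$ the sum metric $d$, and use the standard approximations $g_N(x)=\sup_y[g(y)-Nd(x,y)]$, which are bounded, $N$-Lipschitz, and decrease to $g$. If $(h^n,z^n)\to(h,z)$, then by A.5

$$\int g(\cdot,z^n)\,d\lambda(\cdot\mid h^n)\le\int g_N(\cdot,z)\,d\lambda(\cdot\mid h^n)+N\|z^n-z\|\longrightarrow\int g_N(\cdot,z)\,d\lambda(\cdot\mid h).$$

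Let $N\to\infty$ and use monotone convergence. *Q.E.D.*

In particular, $q(B\mid\cdot)$ is Borel for closed $B$, and hence for all Borel $B$ by the $\pi$–$\lambda$ theorem. For bounded Borel $w$, write

$$Q_w(s,z)=r(s,z)+\delta\int w\,dq(\cdot\mid s,z),\qquad (s,z)\in\Gamma.\tag{2.2}$$

A *program* $\pi=(f_1,f_2,\ldots)$ is a sequence of Borel rules with $f_t(s_1,z_1,\ldots,z_{t-1},s_t)\in\phi(s_t)$. Always choosing $0$ is one example. A program is *stationary*, written $f^\infty$, if it always chooses $f(s_t)$ for a single Borel function $f$. The *return* of $\pi$ is

$$V_\pi(s)=\sum_{t\ge1}\delta^{t-1}E^\pi_s\,r(s_t,z_t).$$

It is Borel in $s$, and $|V_\pi|\le b\equiv\sup|u|/(1-\delta)$. A program is *optimal* if no program has a larger return at any state. If $f^\infty$ is optimal, we call $f$ an *optimal policy function*.

Fix $s$, put $z=f_1(s)$, and let $\pi'$ be the continuation program, with rules $f'_t(\cdot)=f_{t+1}(s,z,\cdot)$. Separating the first term of the sum gives

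$$V_\pi(s)=Q_{V_{\pi'}}(s,z).\tag{2.3}$$

THEOREM 2.1: *Under A.1 through A.6, there is an optimal stationary program $f^\infty$. Its return $V$ is u.s.c. on $S$ and satisfies*

$$V(s)=\max_{z\in\phi(s)}\Big[u(k-R(h,z))+\delta\int V\,dq(\cdot\mid s,z)\Big].\tag{2.4}$$

REMARKS: (i) The complete proof is in the Appendix. (ii) By (2.3), every optimal policy function attains the maximum in (2.4) at every state.

## 3. CONTINUITY OF THE OPTIMAL POLICY AND STOCHASTIC STEADY STATES

From now on $V$ and $f$ are as in Theorem 2.1, and $Q=Q_V$. Commodity $i$ is *desirable* if $u$ is strictly increasing in $c_i$. Activity $j$ *uses* commodity $i$ if $R_{ij}$ is not identically zero. The remaining assumptions of [11] are as follows.

ASSUMPTION A.7: (i) All $l_j(h,\cdot)$ and $R_{ij}(h,\cdot)$ are convex. (ii) If $j$ uses $i$, then $R_{ij}(h,z_j)>0$ for all $h$ and all $z_j>0$.

ASSUMPTION A.8: The function $u$ is concave and nondecreasing.

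ASSUMPTION A.9: Every activity $j$ uses some desirable commodity $i$ for which $R_{ij}(h,\cdot)$ is strictly convex for every $h$.

These conditions suffice for continuity of the return. The scaling of actions in the next proof is taken from [11, Proposition 3.1].

PROPOSITION 3.1: *Under A.1 through A.7, $V$ is continuous.*

PROOF: Let $V_*$ be the largest l.s.c. function below $V$, and put $D=\sup(V-V_*)$, so that $0\le D<\infty$. Fix $s=(h,k)$, $z=f(s)$, and $0<a<1$.

We claim that $az\in\phi(s')$ for all $s'$ near $s$. By convexity, $l(h,az)\le aM(h)<M(h)$. Likewise $R_i(h,az)<k_i$ whenever $R_i(h,z)>0$. These strict inequalities persist near $s$. If $R_i(h,z)=0$, then by A.7(ii) no activity with $z_j>0$ uses $i$, so $R_i(\cdot,az)$ vanishes identically. This proves the claim.

By (2.4), $V(s')\ge Q_{V_*}(s',az)$ for $s'$ near $s$, and $Q_{V_*}$ is l.s.c. by Lemma 2.1. Letting $s'\to s$ and then $a\to1$ gives

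$$V_*(s)\ge Q_{V_*}(s,z)\ge Q(s,z)-\delta D=V(s)-\delta D.$$

Hence $D\le\delta D$, so $D=0$ and $V$ is l.s.c. as well as u.s.c. *Q.E.D.*

Theorem 3.1 of [11] asserts that A.1 through A.9 also make the optimal policy function continuous. None of these assumptions restricts the curvature of $P$, however, and the assertion can fail.

EXAMPLE 3.1: Let $W$ be a single point and $m=J=1$. Take

$$l(z)=z,\quad M=1,\quad R(z)=z^2,\quad P(z)=\max(6z-3,0),\quad u(c)=\frac{c}{1+c},\quad\delta=\tfrac12.$$

Then A.1 through A.9 hold, with $A=[0,1]$ and $K=[0,3]$. An action in $(0,\frac12]$ is never a maximizer in (2.4), since $z=0$ gives the same output and more consumption. At $k=0$ the only feasible action is $0$, and $V(0)=0$. At $k=3$,

$$Q(3,1)\ge u(2)+\tfrac12u(3)=\tfrac{25}{24}>\tfrac34=Q(3,0).$$

So every optimal policy function equals $0$ at $k=0$, exceeds $\frac12$ at $k=3$, and omits the values in $(0,\frac12]$. None is continuous.

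The introduction of [11] speaks of a convex technology, so the following condition appears to have been intended.

ASSUMPTION A.10: All $P_{ij}(h,\cdot)$ are concave.

THEOREM 3.1: *Under A.1 through A.10, the optimal policy function is unique and continuous.*

PROOF: Let $D$ be the supremum of $\frac12V(h,k^1)+\frac12V(h,k^2)-V(h,k)$ over $h\in H$ and $k^1,k^2,k\in K$ with $k\ge\frac12(k^1+k^2)$. Then $0\le D<\infty$.

For such stocks, take $z^1\in\phi(h,k^1)$ and $z^2\in\phi(h,k^2)$, and put $z=\frac12(z^1+z^2)$. By A.7(i), $z\in\phi(h,k)$, and the consumption it leaves is at least the average of the two original consumption vectors. By A.10, $P(h',z)\ge\frac12P(h',z^1)+\frac12P(h',z^2)$ for all $h'$. Therefore A.8 and the definition of $D$ give

$$\tfrac12Q(h,k^1,z^1)+\tfrac12Q(h,k^2,z^2)\le Q(h,k,z)+\delta D\le V(h,k)+\delta D.\tag{3.1}$$

As in [11], the first inequality is strict if $z^1\ne z^2$: by A.9, consumption of some desirable commodity then strictly exceeds the average.

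Choosing $z^1=f(h,k^1)$ and $z^2=f(h,k^2)$ in (3.1) gives $D\le\delta D$, so $D=0$. Choosing $k^1=k^2=k$ then shows that (2.4) cannot have two distinct maximizers. Thus $f$ is unique, and its graph is $\{(s,z)\in\Gamma:Q(s,z)\ge V(s)\}$. This set is closed by Lemma 2.1 and Proposition 3.1. Since $A$ is compact, $f$ is continuous. *Q.E.D.*

We turn to steady states. An optimal policy function $f$ makes $(h_t,k_t)$ a Markov process with kernel $\nu(\cdot\mid s)=q(\cdot\mid s,f(s))$. A distribution $\theta^*$ is *invariant* if $\theta^*=\int\nu(\cdot\mid s)\,\theta^*(ds)$.

THEOREM 3.2: *Under A.1 through A.9, the process generated by any optimal policy function has an invariant distribution. If A.10 also holds, and $\theta_t$ is the distribution of $(h_t,k_t)$ for an arbitrary $\theta_1$, then the averages $\bar\theta_n=(\theta_1+\cdots+\theta_n)/n$ have weak limit points, and each of these is invariant.*

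PROOF: We recall the argument of Krylov and Bogolyubov [7]. Let $\nu$ be any weakly continuous kernel on a compact metric space, and write $\nu w(s)=\int w\,d\nu(\cdot\mid s)$. The probability measures on such a space are weakly sequentially compact [2], so the averages $\bar\theta_n$ have limit points. For continuous $w$, the function $\nu w$ is continuous and

$$\int(\nu w-w)\,d\bar\theta_n=\frac1n\Big(\int w\,d\theta_{n+1}-\int w\,d\theta_1\Big)\to0.$$

Hence every limit point is invariant. Under A.10 our kernel is weakly continuous by Lemma 2.1 and Theorem 3.1, which proves the second assertion.

For the first assertion, the same argument applied to $\lambda$ gives an invariant distribution $\mu$ of histories. By A.9 and A.7(ii), $\phi(h,0)=\{0\}$, and by A.4, $P(h',0)=0$. Zero capital is therefore absorbing, and the product of $\mu$ with the point mass at $k=0$ is invariant. *Q.E.D.*

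A steady state with positive capital cannot be guaranteed under these assumptions, since A.1 through A.10 allow $P\equiv0$.

## APPENDIX

PROOF OF THEOREM 2.1: Besides Lemma 2.1, we need one fact about compact sets.

L.a.1. *Let $\Delta\subset S\times R^n$ be compact, with every section $\Delta(s)$ nonempty. Then there is a Borel map $s\mapsto y(s)\in\Delta(s)$ such that $y_1(s)$ is the largest first coordinate in $\Delta(s)$, and $y_1$ is u.s.c.*

PROOF: Let $\Delta_i$ be the projection of $\Delta$ on $S\times R^i$, so that $\Delta_0=S$ and $\Delta_n=\Delta$. For $p\in\Delta_{i-1}$, put $g_i(p)=\max\{x:(p,x)\in\Delta_i\}$. The set $\{g_i\ge a\}$ is the projection of the compact set $\{(p,x)\in\Delta_i:x\ge a\}$. Hence $g_i$ is u.s.c., and so Borel. Define $y_1(s)=g_1(s)$ and $y_i(s)=g_i(s,y_1(s),\ldots,y_{i-1}(s))$. *Q.E.D.*

*The construction.* Let $\Delta$ be the closure of the set of triples

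$$\big(s,\;V_\pi(s),\;f_1(s)\big),\qquad s\in S,\quad\pi=(f_1,f_2,\ldots)\text{ a program}.\tag{a.1}$$

It is a compact subset of $S\times[-b,b]\times A$ with nonempty sections. By L.a.1 there are a bounded u.s.c. function $V$ and a Borel function $f$ such that $(s,V(s),f(s))\in\Delta$ for all $s$, and

$$V_\pi\le V\quad\text{for every program }\pi.\tag{a.2}$$

*Optimality.* Consider the set

$$C=\{(s,y,z):\ (s,z)\in\Gamma,\ y\le Q_V(s,z)\}.$$

It is closed, because $\Gamma$ is closed and $Q_V$ is u.s.c. by Lemma 2.1. It contains every triple (a.1), by (2.3) and by (a.2) applied to the continuation program. Hence it contains $\Delta$. In particular,

$$f(s)\in\phi(s)\quad\text{and}\quad V(s)\le Q_V(s,f(s))\quad\text{for all }s.\tag{a.3}$$

Thus $f^\infty$ is a program. By (2.3), its return $U$ satisfies $U(s)=Q_U(s,f(s))$. Subtracting this from (a.3) gives $V-U\le\delta\sup(V-U)$, and so $V\le U$. Together with (a.2), this shows that $f^\infty$ is optimal and that its return is the u.s.c. function $V$.

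*The optimality equation.* Fix $(s,z)\in\Gamma$. Consider the program that chooses $z$ at date 1 if the state is $s$, and follows $f$ in every other case. By (2.3) its return at $s$ is $Q_V(s,z)$. Hence $Q_V(s,z)\le V(s)$ by (a.2), with equality at $z=f(s)$ by (a.3). This is (2.4). *Q.E.D.*

REMARK: The same proof covers the abstract program in the Appendix of [11]. Let $S$ be complete separable metric, $A$ compact metric, $\Gamma$ closed with nonempty sections, $r$ bounded and u.s.c., and $q$ weakly continuous. Lemma 2.1 holds because $\int w\,dq$ is the decreasing limit of the continuous functions $\int w_N\,dq$, where $w_N$ are the Lipschitz approximations of $w$.

Embed $A$ in $[0,1]^{\mathbb N}$. Projections along compact factors are closed maps, so the recursion in L.a.1 applies to any closed subset of $S\times[-b,b]\times[0,1]^{\mathbb N}$ with nonempty sections. It produces a Borel map whose values lie in that set, since each value agrees in arbitrarily many coordinates with a point of the closed section. The same recursion applied to $\Gamma$ shows that programs exist. The three steps above are unchanged.
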